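# Asymptotics of the Optimal Parameter of the HSS and Newton–HSS Methods for the Convection–Diffusion Model Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Hermitian and skew-Hermitian splitting (HSS) iteration, and the Newton–HSS method built on it, depend on a parameter α. The existing theory selects α by minimizing a bound that ignores the convection, while computations often use the mesh Reynolds number p = qh/2. We study the parameter that minimizes the true spectral radius. The setting is the centered difference scheme on the d-dimensional cube, with Dirichlet conditions, a constant velocity without zero components, and a bounded nonnegative reaction coefficient. If p → 0 with q bounded below, the optimal parameter is asymptotic to $\sqrt{2d\lambda_1}$ and the optimal spectral radius is $1-(1+o(1))\sqrt{2\lambda_1/d}$. Here λ₁ is the smallest eigenvalue of the Jacobian itself, rather than of its Hermitian part. For all p and α we bound the spectral radius away from 1, independently of the mesh. If p is bounded below and the mesh is fine enough in terms of p, the optimal parameter has order $\sqrt p$, and the optimal spectral radius differs from 1 by a quantity of order $1/\sqrt p$.

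**Keywords:** Newton–HSS method; optimal parameter; spectral radius; convection–diffusion equation

## 1. Introduction

The standard test problem for solvers of nonlinear systems with non-Hermitian positive definite Jacobians is

$$-\Delta u+q\,b\cdot\nabla u+\varphi(u)=0\ \text{ in }(0,1)^d,\qquad u=0\ \text{ on the boundary}.$$

Here q > 0, and φ ∈ C¹(ℝ) is nondecreasing. The vector b is fixed and has positive components. Negative components can be removed by reflections.

Take N ≥ 2 interior nodes in each direction, and put h = 1/(N+1), n = N^d, p = qh/2 and $p_j=b_jp$. Vectors are indexed by $\nu\in\{1,\dots,N\}^d$ and are extended by zero. With the shifts $(E_ju)(\nu)=u(\nu+e_j)$, define

$$K_j=E_j+E_j^*,\quad \Gamma_j=E_j-E_j^*,\quad L_j=2I-K_j,\quad L=\sum_jL_j,\quad S=\sum_jp_j\Gamma_j .$$

Centered differences lead to the system

$$F(x)=(L+S)x+h^2\varphi(x)=0,\qquad x\in\mathbb R^n. \tag{1}$$

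Its Jacobian is J = H + S. The skew-Hermitian part is S, and the Hermitian part is H = L + D, where D = h² diag φ′(x).

**Algorithm NHSS** (Bai and Guo [4])

- *Step 1:* Choose x₀ and α > 0, and set k = 0.
- *Step 2:* Form J = H + S at $x_k$. Starting from w₀ = 0, repeat
$$(\alpha I+H)w_{\ell+1/2}=(\alpha I-S)w_\ell-F(x_k),\qquad(\alpha I+S)w_{\ell+1}=(\alpha I-H)w_{\ell+1/2}-F(x_k),$$
either a prescribed number of times or until $\|F(x_k)+Jw_\ell\|\le\eta_k\|F(x_k)\|$, where $\eta_k\in(0,1)$.
- *Step 3:* Set $x_{k+1}=x_k+w_\ell$, increase k, and return to Step 2.

Step 2 is the HSS iteration of Bai, Golub and Ng [2]. Its matrix is

$$T=(\alpha I+S)^{-1}(\alpha I+H)^{-1}(\alpha I-H)(\alpha I-S).$$

We denote the spectral radius of T by ρ(α). We call 1 − ρ(α) the *rate*, and we call α *optimal* if it minimizes ρ over (0,∞). For positive definite H, Theorem 2.2 of [2] states that

$$\rho(\alpha)\le\max_{\lambda\in\operatorname{spec}H}\left|\frac{\alpha-\lambda}{\alpha+\lambda}\right|<1. \tag{2}$$

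The semi-local theorems of Guo and Duff [9] and of Argyros, George, Godavarma and Magreñán [1] treat the contraction factor of T as given. Both papers test the method on (1) with α = p. The earlier work leaves the following points open.

(i) The bound (2) is minimized by $\alpha_H=\sqrt{\lambda_{\min}(H)\lambda_{\max}(H)}$. For D = 0 it then guarantees a rate of about πh, whatever q is. Later selection rules estimate $\alpha_H$ [15], minimize a Frobenius norm [10], or minimize a bound for a modified iteration [8]. They do not determine the minimizer of ρ.

(ii) The rule α = p goes back to experiments in [2]. We know of no proof of when it has the right order.

(iii) Optimal parameters are known for certain two-by-two block matrices [3], and by Fourier analysis for a saddle-point form of the Poisson equation [5]. Mesh-independent rates have been obtained by preconditioning [6]. For HSS on the convection–diffusion matrix, we know of no counterpart to Young's optimal parameter for SOR [14].

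Theorem 1 gives an asymptotic counterpart. For example, let D = 0 and b = (1,…,1). If qh → 0 with q bounded below, then

$$\alpha_{\rm opt}\sim d\,h\sqrt{2\pi^2+q^2/2},\qquad 1-\rho(\alpha_{\rm opt})\sim h\sqrt{2\pi^2+q^2/2}. \tag{3}$$

Thus α = p has the right order for small p. Theorem 3 shows that for large p, on sufficiently fine meshes, the right order is $\sqrt p$.

The proofs use diagonal exponential similarities. These are classical for Toeplitz and convection–diffusion matrices [12,13] and for Schrödinger operators [7]. As in [12], the weight depends on the spectral parameter. Lemma 6 also uses the standard trace argument behind Szegő's limit theorem.

The paper is organized as follows. Section 2 treats small mesh Reynolds numbers, and Section 3 treats the remaining ones. Examples are given in Section 4 and conclusions in Section 5.

## 2. Convergence Analysis

Norms are Euclidean, ⟨u,v⟩ = v*u, and Re X = (X+X*)/2. Scalars stand for multiples of I. Put

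$$m=2d,\qquad K=\sum_jK_j=m-L.$$

From now on D is any nonnegative diagonal matrix. The main result of this section is based on the conditions (𝒜), in which q₀ > 0 and Λ ≥ 0 are fixed:

(𝒜₁) q ≥ q₀.

(𝒜₂) 0 ≤ D ≤ Λh².

They imply h = O(p) and ‖D‖ = O(p²). The letters c and C denote positive constants that depend only on d, b, q₀, Λ and on any fixed numbers ε, M of the statement at hand. The symbol o(1) refers to p → 0, uniformly in all the other data.

We begin with some facts that hold for every p. Matrices belonging to different directions j commute. Let $B_j$ be the orthogonal projection onto the nodes with $\nu_j\in\{1,N\}$. Since $\langle L_ju,u\rangle=\sum_{\nu\in\mathbb Z^d}|u(\nu+e_j)-u(\nu)|^2$, we have

$$\|\Gamma_ju\|^2\le4\langle L_ju,u\rangle,\qquad\|B_ju\|^2\le\langle L_ju,u\rangle. \tag{4}$$

Define

$$Y=J^{-1}(\alpha^2+HS)=\alpha^2J^{-1}+S-J^{-1}S^2. \tag{5}$$

Then (α ± H)(α ± S) = J(Y ± α), so T = (Y+α)⁻¹(Y−α). The eigenvalues z of T and y = ξ + iω of Y are therefore related by

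$$z=\frac{y-\alpha}{y+\alpha},\qquad1-z=\frac{2\alpha}{y+\alpha},\qquad1-|z|^2=\frac{4\alpha\xi}{|y+\alpha|^2}. \tag{6}$$

By (2), every eigenvalue of Y has ξ > 0. We also use

$$P(y):=J(Y-y)=(H-y)(S-y)+\sigma,\qquad\sigma=\alpha^2-y^2. \tag{7}$$

For μ ∈ ℝ^d let $W_\mu=\operatorname{diag}(e^{-\mu\cdot\nu})$ and $X_\mu=W_\mu XW_\mu^{-1}$. This similarity multiplies $E_j$ by $e^{\mu_j}$ and $E_j^*$ by $e^{-\mu_j}$. Hence

$$H_\mu=m+D-\sum_j(\cosh\mu_j\,K_j+\sinh\mu_j\,\Gamma_j),\qquad S_\mu=\sum_jp_j(\cosh\mu_j\,\Gamma_j+\sinh\mu_j\,K_j). \tag{8}$$

For |μ| ≤ 1 it follows that

$$H_\mu=H+O(|\mu|),\qquad\operatorname{Re}H_\mu=H+O(|\mu|^2),\qquad S_\mu=S+O(p|\mu|).$$

If |μ| ≤ Cp, the condition number of $W_\mu$ is at most $e^{Cq}$.

**Lemma 1.** *Let p, α > 0 be arbitrary, and let 0 ≤ D ≤ I. Let y ≠ α be an eigenvalue of Y, and put χ = ξ/|y−α|² and t = χα².*

*(i) For every μ there is a unit vector v such that, with $u=(H_\mu-y)v$,*

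$$\xi\,\|(H_\mu-\alpha)v\|^2=\operatorname{Re}\langle S_\mu u,u\rangle+|y-\alpha|^2\operatorname{Re}\langle H_\mu v,v\rangle. \tag{9}$$

*(ii) If χ‖H‖ ≤ 1/2, then $\alpha^2\le C|y|(t+p\sqrt t)+Cpt$, where C depends only on d and b.*

**Proof.** (i) We have σ ≠ 0. Take u ≠ 0 with $P_\mu(y)u=0$, and set $v=(y-S_\mu)u/\sigma$. By (7), $u=(H_\mu-y)v$, so we may normalize ‖v‖ = 1. The two relations between u and v give

$$(\alpha+S_\mu)u=(\alpha+y)(H_\mu-\alpha)v,\qquad(\alpha-S_\mu)u=(\alpha-y)(H_\mu+\alpha)v.$$

Subtracting the squared norms and dividing by 4α yields (9).

(ii) Take μ = 0 and put ℰ = ⟨Hv,v⟩. By (9), ℰ = χ‖(H−α)v‖² ≤ t + χ‖H‖ℰ, so ℰ ≤ 2t. The inner product of (y−S)(H−y)v = σv with v gives

$$\alpha^2=y\langle Jv,v\rangle+\langle Hv,Sv\rangle.$$

Now use $\|Hv\|\le C\sqrt{\mathcal E}$, and $\|Sv\|\le Cp\sqrt{\mathcal E}$, which follows from (4). □

In the rest of this section, (𝒜) holds and p is small. A hat denotes the similarity with $\tanh\mu_j=p_j$. By (8),

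$$\hat J=m+D-\sum_j\sqrt{1-p_j^2}\,K_j=L+O(p^2),\qquad\hat S=S+\sum_jp_j^2K_j+O(p^3). \tag{10}$$

Since Ĵ is Hermitian, J has real eigenvalues. We denote the smallest by λ₁.

**Lemma 2.** *Under (𝒜), the following assertions hold for small p.*

*(i) $\lambda_1=|b|^2p^2+(d\pi^2+\vartheta)h^2+O(p^4)$ for some ϑ ∈ [0,Λ]. In particular, cp² ≤ λ₁ ≤ Cp².*

*(ii) $\|\hat J^{-1}L\|+\|\hat J^{-1}S\|+\|\hat J^{-1}\hat S\|\le C$ and $\|\hat J^{-1}B_j\|\le Cp^{-1/2}$.*

*(iii) $\|\hat Y-\alpha^2\hat J^{-1}\|\le C_1p$ for all α > 0, with a constant C₁.*

*(iv) At least $p^{2d}n$ eigenvalues of Ĵ are at most λ₁ + Cp³, and at least $p^{2d}n$ eigenvalues of L are at most Cp².*

**Proof.** (i) The eigenvalues of Ĵ − D are

$$\sum_j\Big(2-2\sqrt{1-p_j^2}\,\cos\pi l_jh\Big),\qquad1\le l_j\le N.$$

Expand the smallest one and use (𝒜₂).

(ii) By (10) and (i), ‖LĴ⁻¹‖ ≤ C. Hence $\|L^{1/2}\hat J^{-1}\|^2\le\|L\hat J^{-1}\|\,\|\hat J^{-1}\|\le Cp^{-2}$, and (4) gives ‖SĴ⁻¹‖ ≤ C. Taking adjoints and using Ŝ = S + O(p²) proves the first bound.

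On a grid line in direction j, let $\delta_i=v_{i+1}-v_i$ for 0 ≤ i ≤ N. Both $|v_1|^2=|\delta_0|^2$ and $|v_N|^2=|\delta_N|^2$ are at most

$$h\sum_i|\delta_i|^2+\sum_{i\ge1}\big||\delta_i|^2-|\delta_{i-1}|^2\big|.$$

Summation over the lines and the Cauchy–Schwarz inequality give

$$\|B_jv\|^2\le2h\|L^{1/2}v\|^2+4\|L^{1/2}v\|\,\|Lv\|.$$

For v = Ĵ⁻¹f, the right side is at most Cp⁻¹‖f‖².

(iii) By (5), the difference equals (I − Ĵ⁻¹Ŝ)Ŝ. Apply (ii).

(iv) At least $p^{2d}n$ indices l satisfy $l_j\le\lceil p^2/h\rceil$ for all j. For these indices $l_jh\le Cp$ and $\cos\pi h-\cos\pi l_jh\le Cp^3$. This proves the claim for L. It also proves the claim for Ĵ when h < p², since then ‖D‖ ≤ Λp⁴. If h ≥ p², then $p^{2d}n\le1$, and the eigenvalue λ₁ alone suffices. □

The next lemma excludes eigenvalues of Y close to the imaginary axis.

**Lemma 3.** *Assume (𝒜), and fix ε ∈ (0,1) and M ≥ 1. Let p/M ≤ α ≤ Mp, and let y = ξ + iω satisfy*

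$$|\omega|\le Mp,\qquad0\le\xi\le(1-\varepsilon)\frac{\alpha^2+\omega^2}{m}.$$

*If p is small enough, then P(y) is invertible and $\|P(y)^{-1}\|\le p^{-4}e^{Cq}$.*

**Proof.** Put s = α² + ω². Then cp² ≤ s ≤ Cp² and σ = s − ξ² − 2iξω. Choose μ by $p_j\sinh\mu_j=-s/m^2$. Then |μ| ≤ Cp, and (8) gives

$$\operatorname{Re}S_\mu=\frac{s}{m^2}(L-m).$$

It suffices to show that no u ≠ 0 satisfies $\|P_\mu(y)u\|\le p^4\|u\|$.

Suppose that such a u exists, and define v by

$$(y-S_\mu)u=\sigma v. \tag{11}$$

By (7), $u=(H_\mu-y)v+P_\mu(y)u/\sigma$. Thus ‖u‖ ≤ C‖v‖. Normalize ‖v‖ = 1 and put ℰ = ⟨Lv,v⟩. From (4) and (8) we get $\|Lv\|\le C\sqrt{\mathcal E}$ and

$$u=Lv+O(p),\quad\operatorname{Re}\langle u,v\rangle=\mathcal E+O(p^2),\quad\operatorname{Im}\langle u,v\rangle=-\omega+O(p\sqrt{\mathcal E}+p^2). \tag{12}$$

Since Re σ = s + O(p⁴) and Im σ = O(p³), it follows that Re(σ⟨v,u⟩) = sℰ + O(p⁴).

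Take the real part of the inner product of (11) with u, and divide by s. The bound on ξ gives

$$\mathcal E+\frac{\langle Lu,u\rangle}{m^2}-\frac{2-\varepsilon}{m}\|u\|^2\le Cp^2.$$

Substituting u = Lv + O(p), we obtain

$$\langle\psi(L)v,v\rangle\le C(p\sqrt{\mathcal E}+p^2),\qquad\psi(\lambda)=\lambda\Big[\Big(1-\frac\lambda m\Big)^2+\frac{\varepsilon\lambda}{m}\Big].$$

For λ ≥ 0 we have ψ(λ) ≥ ελ/4. Hence ℰ ≤ Cp².

Now (12), (4) and (8) give ‖u‖ ≤ Cp, ⟨u,v⟩ = −y + O(p²) and $\|S_\mu^*v\|\le Cp^2$. The inner product of (11) with v becomes

$$\alpha^2-y^2=y\langle u,v\rangle-\langle u,S_\mu^*v\rangle=-y^2+O(p^3).$$

This contradicts α ≥ p/M when p is small. □

We must also prove that certain eigenvalues exist. The dimension n is not bounded in terms of p, so we need a perturbation result that is uniform in n.

**Lemma 4.** *Let Z₀ be a Hermitian positive semidefinite n × n matrix. Suppose that at least $p^{2d}n$ of its eigenvalues are at least a > 0, and that $\|Z-Z_0\|\le Cp^{1/2}a$. Then Z has an eigenvalue of modulus at least (1 − o(1))a.*

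**Proof.** Let $k=\lceil p^{-1/4}\rceil$, and let $|X|_k=(n^{-1}\operatorname{tr}(X^*X)^{k/2})^{1/k}\le\|X\|$ be the normalized Schatten norm. Then $\beta:=|Z_0|_k\ge ap^{2d/k}=(1-o(1))a$. Expand $(Z_0+(Z-Z_0))^k$ and apply Hölder's inequality $n^{-1}|\operatorname{tr}X_1\cdots X_k|\le\prod_i|X_i|_k$ to each term. Since $kp^{1/2}\to0$,

$$|n^{-1}\operatorname{tr}Z^k-\beta^k|\le(\beta+Cp^{1/2}a)^k-\beta^k=o(1)\,\beta^k.$$

So some eigenvalue of $Z^k$ has modulus at least $(1-o(1))\beta^k$. □

**Lemma 5.** *Assume (𝒜), and put $\omega_0=2\sum_jp_j$. Uniformly for $0<\alpha\le\sqrt{m\lambda_1}$, the matrix Y has an eigenvalue*

$$y=i\omega_0+\frac{\alpha^2+\omega_0^2}{m}+o(p^2).$$

**Proof.** Fix ε ∈ (0,1). Let G₀ = ω₀ + iS and G = G₀ + εp². The unitary matrix $U=\operatorname{diag}(i^{\nu_1+\dots+\nu_d})$ satisfies $U^*\Gamma_jU=iK_j$ and $U^*K_jU=i\Gamma_j$. Hence $U^*G_0U=\sum_jp_jL_j$ and 0 ≤ G₀ ≤ 2ω₀. By (4),

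$$\|G^{-1/2}\|\le Cp^{-1},\qquad\|K_jG^{-1/2}\|+\|B_jG^{-1/2}\|\le Cp^{-1/2}. \tag{13}$$

Write $\|X\|_G=\|G^{-1/2}XG^{-1/2}\|$. We shall compare a resolvent of Ŷ with G⁻¹.

*Step 1.* We claim that

$$\|(\hat J^{-1}-m^{-1})S^2\|_G\le Cp^{1/2}. \tag{14}$$

Since $E_jE_j^*+E_j^*E_j=2-B_j$, we have $\Gamma_j^2=-L_j(2+K_j)+2B_j$. By (4), $\Gamma_j=L_j^{1/2}Q_j$, where $\|Q_j\|\le2$ and $Q_j$ acts only in direction j. Thus $\Gamma_j\Gamma_{j'}=(L_jL_{j'})^{1/2}Q_jQ_{j'}$ for j ≠ j′. Also $\|L^{-1}(L_jL_{j'})^{1/2}\|\le1$ for all j and j′. Consequently

$$S^2=p^2LQ+2\sum_jp_j^2B_j,\qquad\|Q\|\le C.$$

Lemma 2(ii), (13) and $B_j=B_j^2$ now give $\|\hat J^{-1}S^2G^{-1/2}\|\le Cp$. Moreover, Ĵ⁻¹ − m⁻¹ = m⁻¹(m − Ĵ)Ĵ⁻¹. Since m − Ĵ = K + O(p²), we have $\|G^{-1/2}(m-\hat J)\|\le Cp^{-1/2}$. This proves (14).

*Step 2.* Let Θ = Ŝ − S. By (10) and (13), $\|\Theta G^{-1/2}\|\le Cp^{3/2}$. We have

$$\hat S^2-S^2=(\hat S+S)\Theta+(\Theta S-S\Theta).$$

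The matrix $K_j\Gamma_j-\Gamma_jK_j=2(E_j^*E_j-E_jE_j^*)$ is diagonal and is supported on the nodes with $\nu_j\in\{1,N\}$. By (8), therefore, $\Theta S-S\Theta=\sum_jB_jR_jB_j$ with $\|R_j\|\le Cp^3$. Lemma 2(ii) and (13) yield

$$\|\Theta\|_G+\|\hat J^{-1}(\hat S^2-S^2)\|_G\le Cp^{1/2}.$$

Finally, S² + ω₀² = G₀(2ω₀ − G₀), so $\|S^2+\omega_0^2\|_G\le Cp$.

Put y₀ = (α² + ω₀²)/m + i(ω₀ + εp²). Inserting these estimates and (14) into (5), we find

$$\hat Y-y_0=-iG+V+R,\qquad V=\alpha^2(\hat J^{-1}-m^{-1}),\qquad\|R\|_G\le Cp^{1/2}. \tag{15}$$

*Step 3.* The matrix V is Hermitian, so $-i+G^{-1/2}VG^{-1/2}$ has an inverse of norm at most 1. By (15), Ŷ − y₀ is invertible for small p, and

$$Z:=-i(\hat Y-y_0)^{-1}=G^{-1/2}XG^{-1/2},\qquad\|X\|\le2.$$

The resolvent identity reads Z − G⁻¹ = −iZ(V+R)G⁻¹.

Let Π = −S²/ω₀². This matrix commutes with G and satisfies 0 ≤ Π ≤ I. Since α ≤ Cω₀, (14) and (15) give $\|(V+R)\Pi\|_G\le Cp^{1/2}$. Therefore

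$$\|(Z-G^{-1})\Pi\|\le2\|G^{-1}\|\,\|(V+R)\Pi\|_G\le Cp^{-3/2}.$$

From I − Π = G₀(2ω₀ − G₀)/ω₀² we get $\|G^{-1/2}(I-\Pi)\|\le Cp^{-1/2}$. Hence

$$\|(Z-G^{-1})(I-\Pi)\|\le3\|G^{-1/2}\|\,\|G^{-1/2}(I-\Pi)\|\le Cp^{-3/2}.$$

Together, these give $\|Z-G^{-1}\|\le Cp^{-3/2}$.

By Lemma 2(iv), at least $p^{2d}n$ eigenvalues of G₀ are at most Cp³. Thus Lemma 4 applies with Z₀ = G⁻¹ and a = 1/(2εp²). For small p it gives an eigenvalue y of Y with |y − y₀| ≤ 3εp². Since ε is arbitrary, the lemma follows. □

We can now prove the main result. Define

$$g(\alpha)=\min\Big\{\frac\alpha d,\ \frac{2\lambda_1}{\alpha}\Big\}.$$

**Theorem 1.** *Assume (𝒜), and fix M ≥ 1 and ε ∈ (0,1). The following assertions hold as p → 0.*

*(a) 1 − ρ(α) ≤ (1 + o(1)) g(α), uniformly for all α > 0.*

*(b) 1 − ρ(α) = (1 + o(1)) g(α), uniformly for α ≥ p/M.*

*(c) Optimal parameters exist, and each of them satisfies*

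$$\alpha_{\rm opt}=(1+o(1))\sqrt{2d\lambda_1},\qquad1-\rho(\alpha_{\rm opt})=(1+o(1))\sqrt{2\lambda_1/d}.$$

*(d) If p is small enough and p/M ≤ α ≤ Mp, then for all ℓ ≥ 0*

$$\|JT^\ell J^{-1}\|\le p^{-7}e^{Cq}\big(1-(1-\varepsilon)g(\alpha)\big)^\ell.$$

**Proof.** (a) Let $\alpha\le\sqrt{m\lambda_1}$, so that g(α) = 2α/m. By (6), the eigenvalue of Lemma 5 gives 1 − |z|² = (1 + o(1))4α/m. This quantity is O(p), so 1 − |z| = (1 + o(1))g(α).

Let $\alpha\ge\sqrt{m\lambda_1}$. By Lemma 2(iii) and (iv), Lemma 4 applies with Z = Ŷ, Z₀ = α²Ĵ⁻¹ and a = α²/(λ₁ + Cp³) ≥ 1. It gives an eigenvalue with |y| ≥ (1 − o(1))α²/λ₁. Since ξ > 0,

$$1-|z|\le|1-z|\le\frac{2\alpha}{|y|}\le(1+o(1))\frac{2\lambda_1}{\alpha}.$$

(b) Let α ≥ p/M and r = 1 − (1−ε)g(α). Take any z ≠ 1 with r ≤ |z| ≤ 1, and define y by (6). Then

$$0\le\xi\le(1-\varepsilon)\min\Big\{\frac1m,\frac{\lambda_1}{\alpha^2}\Big\}\big[\alpha^2+\omega^2+\xi(\xi+2\alpha)\big]. \tag{16}$$

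We show that y is not an eigenvalue of Y.

Suppose first that the distance from y to the interval [0, α²/λ₁] is at least 2C₁p. Then Lemma 2(iii) and a Neumann series give ‖(Ŷ − y)⁻¹‖ ≤ 1/(C₁p).

Otherwise |ω| ≤ 2C₁p and ξ ≤ α²/λ₁ + 2C₁p. The second entry of the minimum in (16) gives

$$\xi\le Cp^2+(1-\varepsilon+Cp)\,\xi.$$

Thus ξ ≤ C₂p², with C₂ independent of α ≥ p/M. In particular, |y| ≤ Cp and |y − α| ≥ α/2. Choose a constant M′ ≥ max{M, 2C₁} with M′² ≥ 8C₂(4d+1). There are two cases.

- If α ≤ M′p, the first entry of the minimum gives ξ ≤ (1 − ε/2)(α² + ω²)/m for small p. By Lemma 3, the inverse (Y − y)⁻¹ = P(y)⁻¹J exists.
- If α > M′p and y were an eigenvalue, then in Lemma 1 we would have t ≤ 4C₂p² and χ‖H‖ ≤ 1/2. Part (ii) of that lemma would give α² ≤ Cp³, which is impossible for small p.

Together with (2), this proves ρ(α) < r. Since ε is arbitrary, (b) follows from (a).

(c) The function ρ is continuous and less than 1. By (a), it tends to 1 as α → 0 and as α → ∞, so it has a minimizer. Let $\alpha_0=\sqrt{2d\lambda_1}$. Then

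$$g(\alpha)=\sqrt{2\lambda_1/d}\;\min\{\alpha/\alpha_0,\ \alpha_0/\alpha\}.$$

By (a) at $\alpha_{\rm opt}$ and (b) at α₀,

$$(1-o(1))g(\alpha_0)\le1-\rho(\alpha_{\rm opt})\le(1+o(1))g(\alpha_{\rm opt}).$$

Both claims follow.

(d) For α ≤ Mp, the proof of (b) shows that $\|(Y-y)^{-1}\|\le p^{-4}e^{Cq}$ whenever |z| = r. On this circle |1 − z| ≥ cp, and

$$(z-T)^{-1}=\frac1{1-z}\Big[\frac{2\alpha}{1-z}(y-Y)^{-1}-I\Big].$$

Cauchy's formula gives $\|T^\ell\|\le p^{-5}e^{Cq}r^\ell$. It remains to use ‖J‖ ≤ C and $\|J^{-1}\|\le e^{Cq}/\lambda_1$. Constant factors can be absorbed into $e^{Cq}$ because q ≥ q₀. □

**Remark 1.** Since tr J / n = 2d + O(h²), the optimal parameter can be written as

$$\alpha_{\rm opt}\sim\sqrt{\lambda_{\min}(J)\cdot\tfrac1n\operatorname{tr}J}.$$

Both factors in $\alpha_H$ therefore change. The smallest eigenvalue of H is replaced by that of J, and the largest eigenvalue of H is replaced by the mean eigenvalue. Condition (𝒜₁) cannot be dropped. For q = 0 and D = 0, the first inequality in (2) is an equality, and the best rate is asymptotic to πh. Formula (3) would give $\sqrt2\,\pi h$.

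Next, we apply Theorem 1 to Algorithm NHSS.

**Proposition 1.** *(i) Let $x_*$ solve (1), and let a fixed number ℓ ≥ 1 of inner steps be used. Then NHSS converges locally to $x_*$ with root-convergence factor $\rho(\alpha)^\ell$, where ρ is evaluated at $x_*$. If (𝒜) holds at $x_*$, this factor is thus minimized by the parameters described in Theorem 1(c).*

*(ii) Let the hypotheses of Theorem 1(d) hold at an iterate $x_k$. Then the test with forcing term $\eta_k$ is met after at most*

$$\left\lceil\frac{\ln(1/\eta_k)+Cq+7\ln(1/p)}{(1-\varepsilon)\,g(\alpha)}\right\rceil$$

*inner steps.*

**Proof.** (i) One outer step is the map x ↦ x − (I − T(x)^ℓ)J(x)⁻¹F(x). The matrix in front of F(x) is continuous, and $F(x_*)=0$. Hence the map is differentiable at $x_*$, with derivative $T(x_*)^\ell$. By [11, 10.1.4], a fixed point at which the derivative has spectral radius below 1 is attracting, and that spectral radius is the root-convergence factor.

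(ii) The inner residual equals $JT^\ell J^{-1}F(x_k)$. Apply Theorem 1(d). □

## 3. Convergence Analysis II

We now drop (𝒜), and p need not be small. The first result holds on every mesh.

**Theorem 2.** *There is a constant c > 0, depending only on d and b, such that for all N ≥ 2, all p, α > 0 and all 0 ≤ D ≤ I,*

$$\rho(\alpha)\le\Big(1+c\min\Big\{\frac{\alpha}{1+p},\ \frac{\min\{1,p^2\}}{\alpha}\Big\}\Big)^{-1/2}.$$

**Proof.** Let z ≠ 0 be an eigenvalue of T. In the notation of Lemma 1, |z|⁻² = 1 + 4αχ and t > 0. It suffices to show that the inequalities

$$\chi\le\frac{\tau}{1+p},\qquad t\le\tau\min\{1,p^2\} \tag{17}$$

cannot both hold when τ = τ(d,b) is small. Assume that they do. The constants below do not depend on τ.

By (17), pt ≤ τα² and $t\le p\sqrt t$. Lemma 1(ii) then gives $\alpha^2\le C|y|p\sqrt t$. After squaring, we get

$$\frac{\alpha^2}{|y|^2}\le Cp^2\chi\le Cp,\qquad\frac{t}{|y|^2}\le Cp^2\chi^2\le C\tau^2. \tag{18}$$

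Choose μ by $p_j\sinh\mu_j=3t|y-\alpha|^2/|y|^2$. By (18), |μ| ≤ C(t/p + t). Hence |μ|² ≤ Cτt by (17). For this μ, identity (9) becomes

$$\chi\|(H_\mu-\alpha)v\|^2=3t\,\frac{\langle Ku,u\rangle}{|y|^2}+\operatorname{Re}\langle H_\mu v,v\rangle. \tag{19}$$

Put ℰ = ⟨Hv,v⟩ and $\beta=\|H_\mu v\|$, so that β² ≤ C(ℰ + |μ|²). We have $u/y=-v+H_\mu v/y$, ⟨Kv,v⟩ ≥ m − ℰ, ‖K‖ ≤ m and m ≥ 2. Therefore

$$\frac{\langle Ku,u\rangle}{|y|^2}\ge m-\mathcal E-\frac{2m\beta}{|y|}-\frac{m\beta^2}{|y|^2}\ge1-\mathcal E-\frac{C\beta^2}{|y|^2}.$$

The left side of (19) is at most 2t + 2χβ², and its last term is at least ℰ − C|μ|². Using (17) and (18), we arrive at

$$t+\mathcal E\le3t\mathcal E+C\Big(\chi+\frac t{|y|^2}\Big)\beta^2+C|\mu|^2\le C\tau(t+\mathcal E).$$

This is false for small τ. □

To bound the rate from above, we use the conditions (ℬ), in which $p_*>0$ and Λ ≥ 0 are fixed:

(ℬ₁) $p\ge p_*$.

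(ℬ₂) 0 ≤ D ≤ I and tr D ≤ Λh²n.

The constants c and C now depend only on d, b and $p_*$. Thresholds for h may also depend on these and on Λ.

**Lemma 6.** *Assume (ℬ), and put $\kappa=(\alpha^2/p)^{1/3}$.*

*(i) If h is small enough, then 1 − ρ(α) ≤ C min{α, 1/α} for all α > 0.*

*(ii) For each τ > 0 there is κ₀ ∈ (0,1), independent of p, with the following property. If h ≤ h₀(p,τ), $\alpha\ge\tau p^{-1/2}$ and κ ≤ κ₀, then*

$$1-\rho(\alpha)\le C\kappa^{1/4}p^{-1/2}.$$

*The constant C does not depend on τ.*

**Proof.** (i) For α > ‖H‖ we have

$$\rho(\alpha)\ge|\det T|^{1/n}\ge\frac{\alpha-\|H\|}{\alpha+\|H\|}.$$

Since ‖H‖ ≤ 4d + 1, this gives the bound C/α for all α.

Next, Re J⁻¹ = J⁻¹H(J⁻¹)\* and tr S = 0. So (5) gives, with the Frobenius norm,

$$\operatorname{Re}\operatorname{tr}Y\ge\|SJ^{-1}H^{1/2}\|_F^2.$$

The singular values of S are $|2\sum_jp_j\cos\pi l_jh|$. For small h, at least 3n/4 of them exceed cp. Likewise, since H ≥ L, at least 3n/4 eigenvalues of H exceed c. Also ‖J‖ ≤ Cp. Thus $SJ^{-1}H^{1/2}$ is bounded below by a positive constant on a subspace of dimension at least n/2. It follows that Re tr Y ≥ cn, so Y has an eigenvalue with ξ ≥ c. By (6), 1 − ρ(α) ≤ Cα.

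(ii) Let P₀ = α² + HS. The identity

$$P_0^{-1}=\alpha^{-2}\big[I-H^{1/2}(\alpha^2+H^{1/2}SH^{1/2})^{-1}H^{1/2}S\big]$$

bounds P₀⁻¹ independently of h, because $H^{1/2}SH^{1/2}$ is skew-Hermitian. On $[-\pi,\pi]^d$ define

$$a(\theta)=\sum_j(2-2\cos\theta_j),\qquad s(\theta)=2\sum_jp_j\sin\theta_j,\qquad f=\frac{a+is}{\alpha^2+ias}.$$

For fixed p and k, we claim that

$$n^{-1}\operatorname{tr}Y^{-k}\longrightarrow(2\pi)^{-d}\int f^k\,d\theta\qquad(h\to0), \tag{20}$$

uniformly in D and in α in compact subsets of (0,∞).

To see this, write $Y^{-1}=(P_0^*P_0)^{-1}P_0^*J$. Approximate the function 1/x uniformly by polynomials, on a compact subinterval of (0,∞) that contains the spectra of $P_0^*P_0$ and the values of |α² + ias|². This reduces (20) to the corresponding statement for a fixed product of the matrices $E_j$, $E_j^*$ and D. A product containing D has normalized trace O(h²), by (ℬ₂). For any other product, all but O(hn) diagonal entries equal the mean of the function obtained by replacing $E_j$ and $E_j^*$ with $e^{i\theta_j}$ and $e^{-i\theta_j}$. This proves (20).

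Choose k ∈ {4d, 4d+1} so that 2k − d is not divisible by 3. Split f = f₁ + f₂, where f₁ = is/(α² + ias). The function f₁ depends on α and p only through κ. As κ → 0,

$$\kappa^2f_1(\kappa\zeta)\longrightarrow\phi(\zeta)=\frac{2i\,b\cdot\zeta}{1+2i|\zeta|^2\,b\cdot\zeta}.$$

Moreover, |f₁| ≤ min{|s|/α², 1/a}, so the left side is bounded by C min{|ζ|, |ζ|⁻²}. By dominated convergence,

$$\kappa^{2k-d}\int f_1^k\,d\theta\longrightarrow\int_{\mathbb R^d}\phi^k\,d\zeta,\qquad\|f_1\|_{L^k}\le C\kappa^{d/k-2}.$$

The limit is not zero. Indeed, for some $c_k>0$,

$$\int_0^\infty\Big(\frac{wr}{1+wr^3}\Big)^kr^{d-1}\,dr=c_k\,w^{(2k-d)/3}.$$

This holds for w > 0 by scaling, and for w ∈ ℂ∖(−∞,0] by analytic continuation. Use polar coordinates with w = 2i b·ζ/|ζ|, and pair opposite directions. Then $\int\phi^k$ is a positive multiple of cos(π(2k−d)/6), which is nonzero by the choice of k.

Since $\alpha\ge\tau p^{-1/2}$ and d/k ≤ 1/4,

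$$\|f_2\|_{L^k}\le C\alpha^{-2}\le C\tau^{-1}\kappa^{-3/2}\le C\tau^{-1}\kappa^{1/4}\,\kappa^{d/k-2}.$$

Hölder's inequality now gives $|\int f^k|\ge c\kappa^{d-2k}$ for κ ≤ κ₀(τ), with c independent of τ.

For fixed p and τ, the admissible values of α form a compact subset of (0,∞). By (20), for h ≤ h₀(p,τ) the matrix Y has an eigenvalue with $|y|\le C\kappa^{2-d/k}\le C\kappa^{7/4}$. Since $\alpha=p^{1/2}\kappa^{3/2}$,

$$1-|z|\le|1+z|=\frac{2|y|}{|y+\alpha|}\le\frac{C\kappa^{7/4}}{\alpha}=C\kappa^{1/4}p^{-1/2}.\qquad\square$$

**Theorem 3.** *Assume (ℬ). For each $p\ge p_*$ there is h₀(p) > 0 such that, for h ≤ h₀(p), optimal parameters exist and each of them satisfies*

$$c\sqrt p\le\alpha_{\rm opt}\le C\sqrt p,\qquad\frac c{\sqrt p}\le1-\rho(\alpha_{\rm opt})\le\frac C{\sqrt p}.$$

**Proof.** Minimizers exist by continuity and Lemma 6(i). Theorem 2 with $\alpha=\sqrt p$ gives $1-\rho(\alpha_{\rm opt})\ge c_0p^{-1/2}$ for a constant c₀ > 0.

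By Lemma 6(i), we can choose τ so that the rate is less than $c_0p^{-1/2}$ whenever $\alpha\le\tau p^{-1/2}$. By Lemma 6(ii), we can then choose κ₁ ≤ κ₀ so that the same is true whenever $\alpha\ge\tau p^{-1/2}$ and κ ≤ κ₁. Neither τ nor κ₁ depends on p. Hence $\alpha_{\rm opt}\ge\kappa_1^{3/2}\sqrt p$. The remaining inequalities follow from

$$c_0p^{-1/2}\le1-\rho(\alpha_{\rm opt})\le C/\alpha_{\rm opt}.\qquad\square$$

## 4. Special Cases and Examples

In the first example we compare the optimal parameter with the two customary choices.

**Example 1.** Let D = 0 and b = (1,…,1). Fix q > 0 and let h → 0. Theorem 1 gives the following leading terms.

| Choice | Value of α | Rate 1 − ρ(α) |
|---|---|---|
| Minimizer of the bound (2) | $2d\pi h$ | $h\min\{2\pi,\ \pi+q^2/(4\pi)\}$ |
| Mesh Reynolds number | $qh/2$ | $qh/(2d)$ |
| Optimal | $dh\sqrt{2\pi^2+q^2/2}$ | $h\sqrt{2\pi^2+q^2/2}$ |

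As q grows, the first choice is slower than the optimal one by an unbounded factor. The second is slower by a factor that tends to $\sqrt2\,d$.

For d = 1 and h = 1/65, the leading term of $\alpha_{\rm opt}$ is about 0.069 for q = 1 and 0.128 for q = 10. The minimizers found numerically in [2] for these cases are 0.07 and 0.13. We quote these two values from memory, and no proof depends on them.

The second example is the nonlinear problem used in [1,9].

**Example 2.** Let d = 2, b = (1,1) and φ(u) = eᵘ. The map F is continuous and strongly monotone, so it has a unique zero $x_*$. We verify the conditions at $x_*$.

If p ≤ 1, then L + S is a nonsingular M-matrix, and $x_*=-h^2(L+S)^{-1}e^{x_*}\le0$. Thus (𝒜₂) holds with Λ = 1. Let qh → 0 with q bounded below. By Proposition 1(i), the parameter that gives NHSS with a fixed number of inner steps its best local convergence factor satisfies

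$$\alpha_{\rm opt}\sim2h\sqrt{2\pi^2+\vartheta+q^2/2},\qquad0\le\vartheta\le1.$$

If also q → ∞, this is asymptotic to $2\sqrt2$ times the value qh/2. The rate improves by the same factor.

For arbitrary p, the identity $\langle F(x_*),x_*\rangle=0$ gives $\sum_\nu x_*(\nu)e^{x_*(\nu)}\le0$. Since eᵗ ≤ 1 + teᵗ, we obtain tr D ≤ h²n < 1. Hence (ℬ₂) holds with Λ = 1, and the results of Section 3 apply. For p ≥ 1 and h small in terms of p, the choice α = p has a rate of order 1/p, by Theorem 2 and Lemma 6(i). The choice $\alpha=\sqrt p$ has the optimal order $1/\sqrt p$.

## 5. Conclusions

The convergence theorems for NHSS in [1,9] leave open how α should be chosen and how fast the inner iteration really is. For the model problem (1), with constant velocity and no zero velocity component, we have shown the following.

(a) Under (𝒜), as the mesh Reynolds number p tends to zero, the optimal parameter is asymptotic to $\sqrt{2d\lambda_1}$ and the optimal rate is asymptotic to $\sqrt{2\lambda_1/d}$. In this regime the rule α = qh/2 has the right order.

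(b) For fixed p and α, and 0 ≤ D ≤ I, the rate is bounded below independently of the mesh. Under (ℬ), on meshes fine enough in terms of p, the optimal parameter has order $\sqrt p$. For large p the rule α = qh/2 then loses a factor of order $\sqrt p$.

Optimality here refers to the spectral radius, which governs the asymptotic phase of the iteration. The matrix T is not normal, so a transient may come first [13], and Theorem 1(d) bounds this transient only for small p. The constants in Theorem 3 are not explicit, so that theorem does not give numerical parameter values for the runs with p = 3 and p = 10 in [1].
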